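# A Fixed Robust Continuous-Time Linear Programming Problem with Time-Dependent Matrices Is EXP-Complete to Solve to High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the usual sign and regularity conditions, discretization solves a robust continuous-time linear programming problem to accuracy $\epsilon$ at a cost polynomial in $1/\epsilon$. We show that no deterministic method achieves a cost polynomial in $\log(1/\epsilon)$, even on one fixed instance. For every finite order of smoothness, we construct an instance whose optimal value, as a function of the uncertainty level, is EXP-complete to compute to $n$ bits. It has coefficients in $\mathbb Q[\pi]$, a matrix affine in time, a kernel with two polynomial pieces, and one uncertain entry. Unless PSPACE = EXP, it cannot be solved with memory or parallel time polynomial in $\log(1/\epsilon)$. For a second instance of the same form, without uncertainty, we prove unconditionally that no deterministic algorithm computes the optimal value in time $O(\exp(c\sqrt{\log(1/\epsilon)}))$, for some $c>0$. When the kernel is a single polynomial, polylogarithmic memory and parallel time do suffice, and one instance with a constant kernel is PSPACE-complete.

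**Keywords:** computational complexity; continuous-time linear programming problems; parallel computing; robust counterpart; Volterra kernel

**MSC:** 90C05; 90C60; 68Q17; 03D78

## 1. Introduction

Continuous-time linear programming goes back to the bottleneck problems of Bellman [1]. Its duality theory was developed by Tyndall [2] for constant matrices and by Levinson [3] for time-dependent matrices. Wu [4] gave a discretization method with a computable error bound, and Wu [5] extended it to data that are uncertain within intervals. The error reported in [5] is roughly proportional to the mesh size, so each further digit multiplies the size of the linear program by ten. That paper closes by naming this cost as the limitation of the approach, and it suggests looking for a new procedure, for example a parallel one. Here we determine whether any procedure, sequential or parallel, can have a cost polynomial in the number of digits.

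For the separated subclass, Pullan [6] described the form of optimal solutions, Weiss [7] gave a simplex method, and Fleischer and Sethuraman [8] gave approximation algorithms. For general problems with polynomial data, Bampou and Kuhn [9] and Ahmadi and El Khadir [10] constructed convergent polynomial approximations. The general problem is widely regarded as hard [10], but we know of no earlier lower bound for approximating the value of a fixed instance.

The closest lower bounds come from computable analysis. Kawamura [11] proved that a Lipschitz differential equation can have a PSPACE-complete solution. Lipschitz Volterra equations remain in polynomial space, and the higher lower bounds of Ko [12] and Kawamura [11] require the Lipschitz condition to fail. In these results, the simulated computation is written into a specially constructed right-hand side. In discrete optimization, linear programming is P-complete [13], and exact questions about Markov decision processes with an exponentially long horizon are EXP-complete [14]. The latter questions concern numbers with exponentially many digits, so they give no lower bound for computing $n$ digits.

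Our hard instances satisfy the assumptions of [5]. They have the form

$$B(t)=B_0+tB_1,\qquad K(t,s)=K_0+\max\{2t-1-ts,0\}^rK_1,$$

with constant objective and right-hand side. The coefficients lie in $\mathbb Q[\pi]$, and $r\ge1$ can be prescribed. We obtain three results.

- One such instance, with one uncertain entry, has an EXP-complete value function (Theorem 1).
- Another has an optimal value that no deterministic algorithm computes in time $O(\exp(c\sqrt{\log(1/\epsilon)}))$, for some $c>0$ (Theorem 2). This uses no unproved hypothesis.
- If $K_1=0$, the value function is computable in polynomial space, and it can be PSPACE-complete (Theorem 3).

The proof uses the time variable $\tau=1/(1-t)$. In this variable, the affine matrix generates clocks of unbounded speed, and the break in the kernel becomes a delay of length one, which serves as a memory.

Several ingredients are borrowed. Clocked registers follow Branicky [15]. Long computations with a bounded state follow Barrington [16], Cai and Furst [17], and Barrington, Immerman and Straubing [18]. A theorem of Fortnow and Lund [19] supplies computations that do not amplify errors. Placing one input on each of a sequence of shrinking intervals, and using a unary language to obtain one hard number, are devices used in [11].

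In Section 2, we formulate the problem. In Section 3, we derive upper bounds by discretization. In Section 4, we convert penalty problems into robust problems with positive data. In Section 5, we show how penalties force prescribed functions to appear. Sections 6 and 7 construct the arithmetic and the memory. In Section 8, we prove the lower bounds.

## 2. The Robust Problem and Its Value Function

We write $x^+=\max\{x,0\}$, and $\mathbf 1$ denotes a vector of ones. Given $p\times q$ matrices $B(t)$ and $K(t,s)$, consider

$$
\begin{aligned}
\text{(CLP)}\qquad \max\quad&\int_0^1\mathbf a(t)^\top\mathbf z(t)\,dt\\
\text{subject to}\quad&B(t)\mathbf z(t)\le\mathbf c(t)+\int_0^tK(t,s)\mathbf z(s)\,ds\quad\text{for }t\in[0,1],\\
&\mathbf z\in L^2[0,1]^q,\quad\mathbf z\ge\mathbf 0.
\end{aligned}
$$

Suppose that each entry of the data ranges over an interval centered at its nominal value. The radius is $\gamma$ times a given nonnegative function, where $\gamma\in[0,1]$ is the *uncertainty level*. As shown in [5] (Section 2), the robust counterpart is (CLP) with the data

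$$\mathbf a=\mathbf a^{(0)}-\gamma\widehat{\mathbf a},\quad B=B^{(0)}+\gamma\widehat B,\quad\mathbf c=\mathbf c^{(0)}-\gamma\widehat{\mathbf c},\quad K=K^{(0)}-\gamma\widehat K.$$

We call it $(\mathrm{RCLP}_\gamma)$ and denote its optimal value by $V(\gamma)$. The following conditions are assumed for all $\gamma$.

- (C1) The entries of $B$, $\mathbf c$ and $K$ are nonnegative.
- (C2) No column of $B(t)$ is zero, and the nonzero entries are at least a fixed $\sigma>0$.
- (C3) The nominal data and the radii are Lipschitz. Their values at rational points can be computed to $n$ bits in time polynomial in $n$ and the length of the point.

Fix an integer $r\ge1$, and put

$$\kappa(t,s)=\big((2t-1-ts)^+\big)^r.$$

This function is of class $C^{r-1}$, and $0\le\kappa\le1$ on $[0,1]^2$.

**Definition 1.** An instance is *elementary of order $r$* if it has the following properties.

- The vectors $\mathbf a$ and $\mathbf c^{(0)}$ are constant, $B(t)=B_0+tB_1$, and $K(t,s)=K_0+\kappa(t,s)K_1$.
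- Only $c_1$ may be uncertain, and $\widehat c_1$ is constant.
- All coefficients belong to $\mathbb Q[\pi]$.
- In every realization, all entries of $\mathbf a$, $B(t)$, $\mathbf c$ and $K(t,s)$ lie in $[1/2,3/2]$.

Elementary instances satisfy (C1)–(C3). For $r\ge3$, they also have the two derivatives required by the computational procedure of [5].

**Definition 2.** An algorithm *computes $V$* if, given a rational $\gamma\in[0,1]$ in binary and $n$ in unary, it returns a rational number within $2^{-n}$ of $V(\gamma)$. The function $V$ is *EXP-hard* if every language decidable in time $2^{\mathrm{poly}(n)}$ can be decided in polynomial time from any oracle that supplies such approximations. It is *EXP-complete* if it is also computable in exponential time. The terms *PSPACE-hard* and *PSPACE-complete* are defined in the same way.

The instance is not part of the input, so an algorithm may be tailored to it.

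## 3. Discretization

Let $\nu>0$ bound the row sums of $K$. By (C2), every feasible solution satisfies

$$\sigma\max_jz_j(t)\le\max_ic_i(t)+\nu\int_0^t\max_jz_j(s)\,ds.$$

Gronwall's inequality gives $\mathbf z\le Z\mathbf 1$ for an integer $Z$ independent of $\gamma$. By (C1), a function that satisfies the constraints almost everywhere becomes feasible when it is set to zero on the exceptional set.

**Lemma 1.** *If a bounded measurable $\mathbf z\ge\mathbf 0$ satisfies the constraints with $\mathbf c$ replaced by $\mathbf c+\delta\mathbf 1$, then its objective value is at most $V(\gamma)+O(\delta)$.*

**Proof.** Replace each $z_j(t)$ by $(z_j(t)-\delta\sigma^{-1}e^{\nu t/\sigma})^+$, and consider one row at one time. If all variables with a nonzero coefficient in that row of $B(t)$ have become zero, the constraint holds by (C1). Otherwise, the left side has decreased by at least $\delta e^{\nu t/\sigma}$, and the integral by at most $\delta(e^{\nu t/\sigma}-1)$. The new function is therefore feasible, and the objective has changed by $O(\delta)$. □

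For $h=1/N$ and $t_l=lh$, we use a relaxed version of the discretization in [4,5]:

$$
\begin{aligned}
(\mathrm P_N)\qquad\max\quad&h\sum_{l=0}^{N-1}\mathbf a(t_l)^\top\mathbf z_l\\
\text{subject to}\quad&B(t_l)\mathbf z_l\le\mathbf c(t_l)+h\sum_{k<l}K(t_l,t_k)\mathbf z_k+Ch\mathbf 1,\qquad\mathbf 0\le\mathbf z_l\le Z\mathbf 1.
\end{aligned}
$$

**Proposition 1.** *For a fixed instance satisfying (C1)–(C3), the following hold.*

(i) *$V(\gamma)$ can be computed within $\epsilon$ in time polynomial in $1/\epsilon$ and the length of $\gamma$.*

(ii) *If $K^{(0)}$ and $\widehat K$ are polynomials, then $V$ is computable in polynomial space. It is also computable in parallel time polynomial in $\log(1/\epsilon)$ and the length of $\gamma$, with $\epsilon^{-O(1)}$ processors.*

**Proof.** For a large constant $C$, the averages of a feasible solution over the intervals $[t_l,t_{l+1}]$ are feasible for $(\mathrm P_N)$, and the objective changes by $O(h)$. Conversely, a feasible point of $(\mathrm P_N)$ defines a step function to which Lemma 1 applies with $\delta=O(h)$. Hence the value of $(\mathrm P_N)$ is $V(\gamma)+O(h)$. With a larger $C$, this remains true if the data are rounded within $O(h)$, and also if $\mathbf z_l$ is restricted to $h\mathbb Z^q$. Part (i) follows from the polynomial-time solvability of linear programs.

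For part (ii), impose the restriction to $h\mathbb Z^q$. The past enters the $l$th constraint only through a fixed number of sums $\sum_{k<l}t_k^j\mathbf z_k$, which take $N^{O(1)}$ values. We obtain a longest path problem in a layered graph with $N^{O(1)}$ vertices. Savitch's recursion on the midpoint of a path [20] solves it within the stated space. Repeated squaring of the weight matrix in the $(\max,+)$ algebra gives the parallel bound. □

## 4. Penalty Problems

Consider the operators

$$(Xu)(t)=tu(t),\qquad(Iu)(t)=\int_0^tu(s)\,ds,\qquad(Du)(t)=\int_0^t\kappa(t,s)u(s)\,ds.$$

They are bounded on both $L^1[0,1]$ and $L^\infty[0,1]$. An *expression* is obtained from the constant function $1$ and finitely many unknowns $u_j\in L^\infty[0,1]$ by applying these operators and taking linear combinations over $\mathbb Q[\pi]$. A *cost* is a finite sum

$$J(u)=\sum_i\int_0^1E_i(u)^+\,dt,$$

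where the $E_i$ are expressions. In particular, $\|E(u)\|_1$ is a cost. The norm $\|\cdot\|_1$ always refers to the measure $dt$.

**Definition 3.** A function $\psi\in L^\infty[0,1]$ is *pinned* if there are a cost $J$, an expression $E$ and a point $u^*$ such that

$$J(u)\ge J(u^*)+\|E(u)-\psi\|_1\quad\text{for all }u.\tag{1}$$

Note that (1) implies $E(u^*)=\psi$. By adding suitable multiples of costs in disjoint sets of unknowns, we see that pinned functions are closed under sums and under multiplication by polynomials over $\mathbb Q[\pi]$. The function $1$ is pinned.

**Proposition 2.** *If $\psi$ is pinned, then there are an elementary instance of order $r$, a rational $\alpha>0$ and a real $\beta$ such that*

$$V(\gamma)=\beta-\alpha\int_0^1(\psi(t)+\gamma-t)^+\,dt\quad\text{for }0\le\gamma\le1.\tag{2}$$

*If $D$ is not used in pinning $\psi$, then we can take $K_1=0$.*

**Proof.** By (1), the functional

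$$J_\gamma(u)=J(u)+\int_0^1(E(u)+\gamma-t)^+\,dt$$

is minimized at $u^*$ for every $\gamma$. Its minimum is $m(\gamma)=J(u^*)+\int_0^1(\psi+\gamma-t)^+dt$.

We first remove nested operators. Suppose that an operator is applied to an expression $F$ that is not a single unknown, and choose an innermost such occurrence. Replace this occurrence of $F$ by a new unknown $v$, and add $\Lambda\|v-F\|_1$ to the cost. Here $\Lambda$ is an integer exceeding the $L^1$-Lipschitz constant of the modified terms with respect to $v$. The new cost is at least the old one, with equality when $v=F$. After finitely many steps,

$$J_\gamma(u)=\int_0^1\mathbf 1^\top(\mathcal Lu+\mathbf b+\gamma\mathbf e_1)^+\,dt,\qquad\mathcal Lu=(P_0+tP_1)u+Q_0Iu+Q_1Du.$$

The matrices and the vector $\mathbf b$ are constant, with $k$ rows, say, and $\mathbf e_1$ is the first unit vector. The minimum is still $m(\gamma)$. It is attained at a bounded point, again called $u^*$, that does not depend on $\gamma$.

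Next we make the data positive. Introduce nonnegative variables $\mathbf z=(\mathbf u',\mathbf u'',\mathbf y,z_0)$ and their sum $\zeta=\mathbf 1^\top\mathbf z$. For a rational $\eta>0$, put

$$G(\mathbf z)=\mathcal L(\mathbf u'-\mathbf u'')+\eta(\mathbf b+\gamma\mathbf e_1)-\mathbf y.$$

Evaluating $J_\gamma$ at $(\mathbf u'-\mathbf u'')/\eta$ shows that every bounded $\mathbf z\ge\mathbf 0$ satisfies

$$\eta\,m(\gamma)\le\int_0^1\mathbf 1^\top\big(\mathbf y+G(\mathbf z)^+\big)\,dt.\tag{3}$$

For a rational $\delta>0$, consider the problem

$$
\begin{aligned}
\max\quad&\int_0^1\Big(\zeta-\frac\delta k\mathbf 1^\top\mathbf y\Big)dt\\
\text{subject to}\quad&\zeta+\delta G_i(\mathbf z)\le1+I\zeta\quad(i=1,\dots,k),\\
&\zeta\le1+I\zeta,\qquad\mathbf z\ge\mathbf 0.
\end{aligned}
$$

All its data tend uniformly to $1$ as $\delta\to0$. For small $\delta$, it is therefore $(\mathrm{RCLP}_\gamma)$ for an elementary instance with $\widehat c_1=\delta\eta$.

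Let $\mathbf z$ be feasible, and put $\omega=1+I\zeta-\zeta\ge0$. Since $e^t-\zeta=\omega+I(e^t-\zeta)$, we have

$$e^t-\zeta=\sum_{j\ge0}I^j\omega\ge\omega.$$

In particular, $\mathbf z$ is bounded. The constraints also give $G_i(\mathbf z)^+\le\omega/\delta$. By (3), the objective is at most

$$e-1-\|\omega\|_1-\frac\delta k\Big(\eta\,m(\gamma)-\frac k\delta\|\omega\|_1\Big)=e-1-\frac{\delta\eta}km(\gamma).$$

This bound is attained by

$$\mathbf u'=\eta(u^*)^+,\qquad\mathbf u''=\eta(-u^*)^+,\qquad\mathbf y=\eta(\mathcal Lu^*+\mathbf b+\gamma\mathbf e_1)^+,$$

with $z_0$ chosen so that $\zeta=e^t$. If $\eta$ is small, then $z_0\ge0$ for all $\gamma\in[0,1]$. This proves (2) with $\alpha=\delta\eta/k$. □

## 5. Forced Functions

From now on, we identify functions of $t\in[0,1)$ with functions of

$$\tau=\frac1{1-t}\in[1,\infty),\qquad dt=\tau^{-2}d\tau.$$

A prime denotes $d/d\tau$. Let $\mathcal R=\mathbb Q[\pi][\tau,\tau^{-1}]$, and note that $t\in\mathcal R$.

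A function $f$ is *forced* if $\tau^{-k}f$ is pinned for some integer $k\ge0$, and hence for all larger $k$. The forced functions form an $\mathcal R$-module that contains $1$.

A *state* is a tuple $x=(x_1,\dots,x_d,y)$ of functions of $\tau\in[0,\infty)$ that vanish on $[0,1]$. The *registers* $x_j$ are locally Lipschitz, and the *memory* $y$ has a locally Lipschitz $r$th derivative. A state is *tempered* if $x_j'$ and $y^{(r+1)}$ are bounded by a polynomial in $\tau$. A *form* is a map

$$\ell(x)(\tau)=f(\tau)+\sum_j\big(p_jx_j(\tau)+q_jx_j'(\tau)\big)+p_0\,y(\tau)+q_0\,t^ry(\tau-1)\qquad(\tau\ge1),$$

where $f$ is forced and all $p_j,q_j$ belong to $\mathcal R$.

The next lemma is our main tool. It says that the least output of a system of linear inequalities is forced, provided that the system has a polynomial error bound.

**Lemma 2.** *Let $\ell_0,\dots,\ell_n$ be forms, and let $x^*$ be a tempered state with $\ell_i(x^*)\le0$ almost everywhere for $i\ge1$. Put*

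$$g=\ell_0(x^*)^+,\qquad\operatorname{viol}(x)=\sum_{i\ge1}\ell_i(x)^+.$$

*Suppose that there is an integer $C\ge1$ such that, for every state $x$ and every $T\ge1$,*

$$\int_1^T\big(g-\ell_0(x)^+\big)^+d\tau\le CT^C\int_1^{CT}\operatorname{viol}(x)\,d\tau.\tag{4}$$

*Then $g$ is forced. If the forms do not involve $y$, no new use of $D$ is needed.*

**Proof.** For bounded unknowns $u_0,\dots,u_d$ and a positive integer $m$, define a state by

$$x_j=\tau^mIu_j,\qquad y=\tau^mI^{r+1}u_0.$$

Since $d/dt=\tau^2d/d\tau$ and $x^*$ is tempered, $x^*$ arises from a bounded $u^*$ when $m$ is large. We have $x_j'=m\tau^{m-1}Iu_j+\tau^{m-2}u_j$.

For $t\ge1/2$, the value $\tau-1$ corresponds to the time $\lambda(t)=2-1/t$, and

$$\kappa(t,s)=t^r\big((\lambda(t)-s)^+\big)^r.$$

Cauchy's formula for repeated integration therefore gives

$$t^ry(\tau-1)=\frac{(\tau-1)^m}{r!}\,Du_0.\tag{5}$$

For $t\le1/2$, both sides of (5) vanish.

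Let $f_i$ be the forced term of $\ell_i$. Choose $k$ so large that each $\tau^{-k}(\ell_i(x)-f_i)$ is an expression in $u$ and each $\tau^{-k}f_i$ is pinned. There are then a cost $J_0$, expressions $F_i$ in further unknowns $v$, and a point $v^*$ with

$$J_0(v)-J_0(v^*)\ge\sum_{i=0}^n\|F_i(v)-\tau^{-k}f_i\|_1.$$

Define the expressions $E_i=\tau^{-k}(\ell_i(x)-f_i)+F_i(v)$. They satisfy

$$\sum_{i=0}^n\|E_i-\tau^{-k}\ell_i(x)\|_1\le J_0(v)-J_0(v^*).\tag{6}$$

Multiply (4) by $T^{-k-C-3}$ and integrate over $T\ge1$. By Fubini's theorem, there is an integer $\Lambda\ge1$ with

$$\big\|\tau^{-k-C}(g-\ell_0(x)^+)^+\big\|_1\le\Lambda\big\|\tau^{-k}\operatorname{viol}(x)\big\|_1.$$

Put $\psi=\tau^{-k-C}g$ and $F=\tau^{-C}E_0$. The function $\psi=F(u^*,v^*)^+$ is bounded. Using (6), we obtain

$$\|(\psi-F^+)^+\|_1\le\Lambda\Big(\sum_{i\ge1}\|E_i^+\|_1+J_0(v)-J_0(v^*)\Big).\tag{7}$$

For every real $w$, we have pointwise

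$$|w|+2(F-w)^+\ge\max\{w,2F^+-w\}\ge\psi+|w-\psi|-2(\psi-F^+)^+.\tag{8}$$

Take $w$ as a new unknown, and consider the cost

$$J=\|w\|_1+2\|(F-w)^+\|_1+2\Lambda\sum_{i\ge1}\|E_i^+\|_1+2\Lambda J_0(v).$$

By (7) and (8),

$$J\ge\|\psi\|_1+2\Lambda J_0(v^*)+\|w-\psi\|_1.$$

At $(u^*,v^*,\psi)$, the cost equals $\|\psi\|_1+2\Lambda J_0(v^*)$. Hence $\psi$ is pinned. □

When we apply Lemma 2, an equation or a bound on an absolute value stands for two inequalities.

**Lemma 3.** *Maxima, minima and absolute values of forced functions are forced. For positive integers $h$ and $R$, the functions $\cos(\pi h\tau^R/2)$ and $\sin(\pi h\tau^R/2)$ are forced.*

**Proof.** Lemma 2, with $\ell_0=f$ and no constraints, shows that $f^+$ is forced. This gives the first statement.

Let $\varphi=\pi h\tau^R/2$, so that $e^{i\varphi(1)}\in\{\pm1,\pm i\}$. Put $U=e^{i\varphi(1)}+x_1+ix_2$, and impose $U'=i\varphi'U$. The solution $e^{i\varphi}$ gives a tempered state. Every state satisfies

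$$|U(\tau)-e^{i\varphi(\tau)}|\le\int_1^\tau|(e^{-i\varphi}U)'|\le\int_1^\tau\operatorname{viol}(x).$$

Apply Lemma 2 with $\ell_0=1+\operatorname{Re}U$ and with $\ell_0=1+\operatorname{Im}U$. □

Fix a positive integer $R$, and put $\theta=\tau^R$. A sequence $(s_j)_{j\ge1}$ is *sampled* if there are a forced $f$ and an $\eta>0$ such that $f=s_j$ whenever $|\theta-j|\le\eta$. Sampled sequences are closed under rational affine combinations, maxima and minima. A sequence of letters from a finite alphabet is sampled if the indicator sequence of each letter is sampled.

**Lemma 4.** *Let $(\omega_j)$ be a sampled sequence of letters. Assign a rational square matrix $A_\omega$ to each letter, and suppose that products of $n$ of these matrices have norms bounded by a polynomial in $n$. Let $Y_0$ and $\mathbf b$ be rational vectors, let $Y_j=A_{\omega_j}Y_{j-1}$, and assume that $s_j=\mathbf b^\top Y_j\ge0$. Then $(s_j)$ is sampled by a forced function $f$ that satisfies*

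$$\min\{s_j,s_{j+1}\}\le f\le\max\{s_j,s_{j+1}\}\quad\text{for }j\le\theta\le j+1.\tag{9}$$

**Proof.** Let $f_\omega$ sample the indicator of $\omega$, with a common $\eta\le1/10$. The functions

$$h_j=\cos\frac\pi2(\theta-j)$$

are forced and depend only on $j$ modulo $4$. We use four vector functions $U_j$, also indexed modulo $4$.

Put $Y_{-1}=0$. The intended solution has $U_j^*=Y_j$ for $|\theta-j|\le3/2$, and it is linear in $\theta$ on the gaps $[j+3/2,j+5/2]$. Its value at $\theta=1$ is rational. We let $U_j$ be this initial value plus a vector of registers. The intended solution then corresponds to a tempered state.

Choose a rational $b_0$ with $\cos(\pi\eta/2)<b_0<1$, and let $M=M_0\tau^{M_0}$ for a large integer $M_0$. For the four residues and all letters, impose entrywise

$$|U_j'|\le M(-h_j)^+,\tag{10}$$

$$|U_j-A_\omega U_{j-1}|\le M\big((b_0-h_j)^++|1-f_\omega|\big).\tag{11}$$

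The intended solution satisfies (10), because $-h_j\ge\cos(\pi/4)$ on the gaps. To check (11), first suppose that $|\theta-j|\le\eta$. Then either $\omega=\omega_j$ and the left side is zero, or $|1-f_\omega|=1$. Outside these windows for the given residue, $b_0-h_j$ is bounded below by a positive constant. Since the left side grows polynomially, (11) holds for large $M_0$.

Now take any state, and put $\mathcal V=\int_1^{3T}\operatorname{viol}(x)\,d\tau$. Consider $1\le j\le T^R+1$, and let $W_j$ be the value of $U_j$ at $\theta=j$. By (10), each entry of $U_j$ differs from that of $W_j$ by at most $\mathcal V$ when $|\theta-j|\le1$.

For $j\ge2$ and $\omega=\omega_j$, the right side of (11) vanishes on $j-\eta'\le\theta\le j$, where $\eta'>0$ is fixed. This interval has $\tau$-length at least a constant times $T^{1-R}$. Averaging over it gives

$$\|W_j-A_{\omega_j}W_{j-1}\|\le\operatorname{poly}(T)\,\mathcal V.$$

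Since $W_1=Y_1$, the bound on matrix products yields

$$\|U_j-Y_j\|\le\operatorname{poly}(T)\,\mathcal V\quad\text{for }|\theta-j|\le1.\tag{12}$$

For each residue, take

$$\ell_0=\mathbf b^\top U_j-M(1-2h_j)^+,$$

with $M_0$ so large that $M\ge2\mathbf b^\top U_j^*$. Let $g_j=\ell_0(x^*)^+$. This function vanishes where $h_j\le1/4$. It is at most $s_j$ for $|\theta-j|\le1$, and it equals $s_j$ for $|\theta-j|\le2/3$. Thus (12) implies (4), and $g_j$ is forced. The maximum $f$ of the four functions $g_j$ satisfies (9). It equals $s_j$ for $|\theta-j|\le1/10$, because $\sin(\pi/20)<1/4$. □

## 6. Arithmetic with a Constant Kernel

Let $\mathcal A$ be the class of sets of positive integers that an alternating Turing machine accepts in time linear in the length of the binary expansion. We need three known facts.

- (A1) The class $\mathcal A$ contains a PSPACE-complete set. This follows by padding from the equality of PSPACE and alternating polynomial time [21].
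- (A2) The relation $xy=z$ on binary integers is decidable in alternating linear time [22] (Chapter V, Section 2).
- (A3) For each $\mathcal N\in\mathcal A$, there is a sentence $\Phi$ that holds in $\{0,\dots,N-1\}$ exactly when $N\in\mathcal N$. It is built from the atoms $x+y=z$ and $xy=z$, Boolean connectives, and *automaton quantifiers*.

An automaton quantifier binds a tuple of variables in finitely many formulas. It is true when a fixed finite automaton accepts the sequence of their truth values, listed in the lexicographic order of the tuple. Existential, universal and finite group quantifiers are special cases.

To obtain (A3), observe that $\{1^N:N\in\mathcal N\}$ is in alternating logarithmic time, since a random-access machine finds $N$ in binary in time $O(\log N)$. By [18], this class consists of the languages definable in first-order logic with order, the predicate BIT and finite group quantifiers. Order and BIT are first-order definable from addition and multiplication [23] (Theorem 1.17).

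**Proposition 3.** *Let $\mathcal N\in\mathcal A$ have indicator $\chi$, and let $\varrho\in\{1,2\}$. There is a function $f$ with values in $[0,1]$, forced without using $D$, such that the following hold for every $N\ge1$.*

(i) *$f=\chi(N)$ for $N\le\tau^\varrho\le N+1/2$.*

(ii) *If $\chi(N)=\chi(N+1)$, then $f=\chi(N)$ for $N\le\tau^\varrho\le N+1$.*

**Proof.** Let $\Phi$ be given by (A3) for the set $\{N\ge1:N+1\in\mathcal N\}$. Rename its variables so that, along each branch of the formula, they are bound in the order $\xi_1,\xi_2,\dots$. Let $k\ge1$ bound the number of variables. We use the rate $R=\varrho2^k$.

**Step 1 (counters).** For an integer $j\ge0$, define

$$n_i=\lfloor j^{2^{i-k}}\rfloor\quad(0\le i\le k),\qquad\xi_0=n_0,\qquad\xi_i=n_i-n_{i-1}^2\quad(1\le i\le k).$$

For $j\ge1$, let $\omega_j$ be the least $i\in\{0,\dots,k\}$ such that $j$ is a $2^{k-i}$th power. In passing from $j-1$ to $j$, the counter with index $\omega_j$ increases by one. The later counters become zero, and the earlier ones are unchanged.

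We claim that $(\omega_j)$ is sampled. For $m=2^{k-i}$, the function

$$\varphi_m=\theta^{1-1/m}\,\big|\sin(\pi\theta^{1/m})\big|$$

is forced, because $m$ divides $R$. Up to positive constant factors, it equals the distance from $\theta$ to the nearest $m$th power. Indeed, put $s=\theta^{1/m}$. Then $|s^m-n^m|\ge s^{m-1}|s-n|$ for all integers $n\ge0$, and the reverse inequality holds up to a constant for the integer nearest to $s$.

Consequently, on sufficiently small windows around the integers, an affine function of $\varphi_m$ truncated to $[0,1]$ is the indicator of the $m$th powers. Differences of these indicators give the claim.

**Step 2 (atoms).** Let $Y_j$ list the monomials of degree at most two in $\xi_0,\dots,\xi_k$. Then $Y_j=A_{\omega_j}Y_{j-1}$ for fixed integer matrices. A composition of $n$ updates sends each $\xi_i$ to $\xi_i+b$ or to $b$, where $0\le b\le n$. The products of the matrices therefore have norm $O(n^2)$. By Lemma 4, all these monomials are sampled.

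If $(s_j)$ is a sampled integer sequence, then $(1-|s_j|)^+$ and $\min\{1,s_j^+\}$ are sampled. They are the indicators of $s_j=0$ and $s_j>0$. Let the letter $\omega_j'$ record the truth values of all statements

$$\xi_i+\xi_{i'}=\xi_{i''},\qquad\xi_i\xi_{i'}=\xi_{i''},\qquad\xi_i=0,\qquad\xi_i<\xi_0\qquad(1\le i,i',i''\le k).$$

It follows that $(\omega_j')$ is sampled.

**Step 3 (evaluation).** On the segment $N^{2^k}\le j<(N+1)^{2^k}$, we have $\xi_0=N$. The tuple $(\xi_1,\dots,\xi_k)$ starts at zero and increases lexicographically. It visits all of $\{0,\dots,N-1\}^k$, because $\xi_i$ runs from $0$ to $2n_{i-1}\ge N$. Discard the letters with some $\xi_i\ge\xi_0$.

Consider a subformula of $\Phi$ that lies in the scope of exactly $\xi_1,\dots,\xi_i$. We show by induction that a finite automaton, independent of $N$, determines its truth value from the block of letters on which these variables are fixed.

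- An atom is read from the first letter.
- A Boolean combination is handled by a product of automata.
- For a quantifier binding $\xi_{i+1},\dots,\xi_l$, the subblocks begin at the letters with $\xi_{l+1}=\dots=\xi_k=0$. Run the automata for the immediate subformulas on each subblock, and pass their answers to the automaton of the quantifier.

Thus one automaton evaluates $\Phi$ on each segment. When it sees $\xi_1=\dots=\xi_k=0$, let it store the answer for the preceding segment and restart. For the first segment, the initial state supplies the stored bit $\chi(1)$. After $\omega_j'$ has been read, the stored bit is $s_j=\chi(\xi_0)$.

Represent the states of the automaton by unit vectors. All products of its transition matrices are bounded, and the stored bit is a linear function of the state vector. Apply Lemma 4 once more. Both conclusions follow from (9) and the inequality $(N+1)^{2^k}-1\ge(N+1/2)^{2^k}$. No memory variable was used. □

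## 7. The Kernel as a Memory

A direct encoding of a Boolean computation by linear inequalities can double an error at every step, which would violate (4). We avoid this by using the following theorem of Fortnow and Lund [19].

- (FL) Every language in P has a public-coin interactive proof, with error at most $1/3$, whose verifier uses polynomial time and $O(\log^2n)$ space.

Such a verifier is a space-bounded machine whose binary choices are made either by a fair coin or by the prover. The prover sees the whole computation. The space bound proved in [19] is slightly better than the one stated here.

**Lemma 5.** *Let $L\subseteq\{0,1\}^*$ be decidable in time $2^{O(n)}$. There is a positive integer $C_0$ with the following property. For a word $w$, put $m=C_0(|w|+1)^2$ and $S=2^m$. There are triples $(j_i,k_i,l_i)$ for $0\le i<S$, computable from $(w,i)$ in time $O(m)$, with $0\le k_i,l_i<j_i<S$, such that the least nonnegative solution $v^*$ of*

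$$v_0\ge1,\qquad v_{j_i}\ge\tfrac12(v_{k_i}+v_{l_i})\quad(0\le i<S)\tag{13}$$

*lies in $[0,1]^S$. Moreover, $v^*_{S-1}\ge2/3$ if $w\in L$, and $v^*_{S-1}\le1/3$ otherwise.*

**Proof.** Pad $w$ with $2^{|w|}$ copies of a new symbol. The padded language is in P, so (FL) applies. A configuration of the verifier, including the input position and a counter of the remaining steps, has $O((|w|+1)^2)$ bits. Its successors are computable in time of the same order. For large $C_0$, number the configurations by their bit strings within $\{1,\dots,S/2-1\}$, with the counter as the most significant part. Successors then have smaller numbers.

Assign inequalities to a configuration $j$ as follows.

- A coin toss with successors $k,l$ gives $v_j\ge(v_k+v_l)/2$.
- A move of the prover, or a deterministic move, gives $v_j\ge v_k$ for each successor $k$.
- An accepting configuration gives $v_j\ge v_0$.

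Add $v_{S-1}\ge v_k$, where $k$ is the initial configuration. All these inequalities have the form (13). Index them by a configuration and one extra bit, and repeat the last inequality at all unused indices. By induction, $v_j^*$ is the maximal acceptance probability from configuration $j$. □

Fix $L$ as in Lemma 5. Let $P=P_w$ be the integer with binary expansion $1w0^{m+10}$. Then $P\ge1024S$ and $\log P=O((|w|+1)^2)$. The *blocks* $[P,P+2S+1]$ of the $\tau$-axis that belong to different words are disjoint, with gaps larger than $1$. In the block of $w$, we use the mesh $\Delta=1/(8S)$.

Call a set $G$ *simple* if it is a union, over all words $w$, of mesh intervals

$$[b\Delta,(b+1)\Delta]\subseteq[P+1,P+2S],$$

and one can decide from $(w,b)$ in time $O(m)$ whether an interval is included. Let $\widetilde G$ be obtained by extending each included interval by $\Delta$ on both sides.

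**Lemma 6.** *For every simple set $G$, there is a forced function $g_G$ with values in $[0,1]$ that equals $0$ on $G$ and $1$ outside $\widetilde G$.*

**Proof.** Let $\mathcal N$ consist of the integers $N$ for which $\sqrt N$ lies within $\Delta/2$ of an included interval. To test membership, guess $P_w$ and $b$, which have $O(\log N)$ bits. Check the format of $P_w$, the inclusion of the interval, and the inequalities

$$(2b-1)^2\le(16S)^2N\le(2b+3)^2.$$

By (A2), we have $\mathcal N\in\mathcal A$. Let $f$ be given by Proposition 3 with $\varrho=2$.

In a block, consecutive square roots of integers differ by at most $1/P<\Delta/2$. Let $\sqrt N\le\tau\le\sqrt{N+1}$. If $\tau\in G$, then both $N$ and $N+1$ belong to $\mathcal N$. If $\tau\notin\widetilde G$, then neither does. Hence $g_G=1-f$ has the required properties. □

**Proposition 4.** *Let $L$ be decidable in time $2^{O(n)}$, and put $N_w=P_w+1$. There is a forced function $f\ge0$ that vanishes outside the intervals $[N_w,N_w+1]$ with $w\in L$, and satisfies $f\ge1$ on $[N_w+1/4,N_w+3/4]$ for every $w\in L$.*

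**Proof.** The memory will hold a solution of (13) as a pattern of period one, and every second period will check one inequality. In the block of $w$, define

$$p_i=P+1+2i,\qquad Q_j=\Big[\frac{j+3/8}S,\frac{j+5/8}S\Big]\qquad(0\le i,j<S).$$

We use three registers and the memory. We require $y\ge0$ everywhere, together with

$$
\begin{aligned}
t^r\big(y(\tau)-y(\tau-1)\big)&=0&&\text{on }[P+2,P+2S],\\
y&\ge1&&\text{on }p_0+Q_0,\\
x_1'=x_2'=x_3'&=0&&\text{on }[p_i,p_i+1],\\
x_1&=y&&\text{on }p_i+Q_{k_i},\\
x_2&=y&&\text{on }p_i+Q_{l_i},\\
x_1+x_2&\le2y&&\text{on }p_i+Q_{j_i},\\
x_3&=y&&\text{on }p_0+Q_{S-1}.
\end{aligned}\tag{14}
$$

In each line, the union $G$ of the indicated sets over all $w$ and $i$ is simple. We impose the requirement "$\ell\le0$ on $G$" through the single inequality $\ell-2g_G\le0$. Thus (14) amounts to finitely many inequalities between forms. As the output, we take

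$$\ell_0=3x_3-1-2g_H,\qquad H=\bigcup_w[p_0+1/4,p_0+3/4].$$

**The intended state.** Choose a smooth function $\vartheta$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. On the block of $w$, put

$$y^*(\tau)=\sum_{n=P}^{P+2S}\ \sum_{j=0}^{S-1}v_j^*\,\vartheta\big(S(\tau-n)-j\big),$$

and put $y^*=0$ outside the blocks. Let

$$(x_1^*,x_2^*,x_3^*)=(v^*_{k_i},v^*_{l_i},v^*_{S-1})\quad\text{on }[p_i-1/4,p_i+5/4].$$

Interpolate linearly between these intervals, starting from zero at $\tau=1$.

All values lie in $[0,1]$, and the registers have slopes at most $2$ in absolute value. The $(r+1)$th derivative of $y^*$ is $O(S^{r+1})=O(\tau^{r+1})$, so the state is tempered. Each requirement $\ell\le0$ in (14) holds on $\widetilde G$, and $\ell\le2$ holds everywhere. Hence all the imposed inequalities hold.

The function $f=\ell_0(x^*)^+$ vanishes outside $\widetilde H$. On $\widetilde H$, it equals $(3v^*_{S-1}-1-2g_H)^+$. By Lemma 5, it has the stated properties. It remains to verify (4).

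**The error bound.** Take any state. Fix a block, and let $\mathcal V$ be the integral of $\operatorname{viol}(x)$ over it with respect to $\tau$. Let $v_j$ be the average of $y$ over $p_0+Q_j$, an interval of length $1/(4S)$.

We have $t^r\ge2^{-r}$ on the block. Summing the first line of (14) over consecutive periods shows that the average of $y$ over $p_i+Q_j$ is $v_j+O(S\mathcal V)$. By the third line, each register varies by at most $\mathcal V$ on $[p_i,p_i+1]$. Averaging the remaining requirements over their intervals gives, with $\delta=O(S\mathcal V)$,

$$v_j\ge-\delta,\qquad v_0\ge1-\delta,\qquad v_{j_i}\ge\tfrac12(v_{k_i}+v_{l_i})-\delta.$$

It also gives $x_3\ge v_{S-1}-\delta$ on $[p_0,p_0+1]$.

For $j>0$, either $v_j^*=0$, or $v_j^*=(v^*_{k_i}+v^*_{l_i})/2$ for some $i$ with $j_i=j$. Induction on $j$ therefore yields

$$v_j\ge v_j^*-(j+1)\delta.$$

It follows that $(f-\ell_0(x)^+)^+=O(S^2\mathcal V)$ on $[p_0,p_0+1]$. This function vanishes on the rest of the block.

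A block that meets $[1,T]$ has $S\le T$ and lies in $[1,2T]$. Summing over these blocks gives (4), and Lemma 2 completes the proof. □

## 8. Lower Bounds for the Optimal Value

The function

$$\phi(\tau)=(\sin2\pi\tau-\cos2\pi\tau-1)^+$$

is forced, has period one, and is less than $1$. It is positive exactly when the fractional part of $\tau$ lies in $(1/4,1/2)$.

Call a set $\mathcal N$ of positive integers, with indicator $\chi$, *displayed* if $\chi(\lfloor\tau\rfloor)\phi(\tau)$ is forced. Taking $\min\{f,\phi\}$ in Proposition 3 with $\varrho=1$ and in Proposition 4, we obtain two kinds of examples.

- Every $\mathcal N\in\mathcal A$ is displayed without using $D$.
- If $L$ is decidable in time $2^{O(n)}$, then $\{N_w:w\in L\}$ is displayed.

**Lemma 7.** *Let $\mathcal N$ be displayed. There are an elementary instance of order $r$, a rational $\alpha>0$ and an integer $k\ge2$ such that, with*

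$$\gamma_N=1-\frac1N,\qquad\mu_N=\frac14\int_N^{N+1}\phi(\tau)\,\tau^{-k-2}\,d\tau,$$

*we have*

$$V(0)-V(\gamma_N)=\alpha\Big(\frac{\gamma_N^2}2+\sum_{j\in\mathcal N,\ j<N}\mu_j\Big)\qquad(1\le N\le\infty).\tag{15}$$

*If $D$ is not used, then $K_1=0$.*

**Proof.** For large $k$, the function $\psi=\frac14\tau^{-k}\chi(\lfloor\tau\rfloor)\phi(\tau)$ is pinned. Apply Proposition 2. For $t\le\gamma_N$, the integrand in (2) is $\psi+\gamma_N-t$. For $t>\gamma_N$, either $\tau\le N+1/4$ and $\psi=0$, or

$$t-\gamma_N=\frac{\tau-N}{N\tau}\ge\frac1{4\tau^2}\ge\psi.$$

In both cases the integrand vanishes. The integral is therefore $\gamma_N^2/2+\int_0^{\gamma_N}\psi\,dt$, which gives (15). □

The number $\mu_N$ lies between two positive constant multiples of $N^{-k-2}$. By (15),

$$\frac{V(\gamma_N)-V(\gamma_{N+1})}\alpha-\frac{\gamma_{N+1}^2-\gamma_N^2}2=\chi(N)\,\mu_N.\tag{16}$$

Thus $O(\log(N+1))$ bits of two values of $V$ decide whether $N\in\mathcal N$.

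**Theorem 1.** *For every $r\ge1$, there is an elementary instance of order $r$ whose value function $V$ is EXP-complete. For this instance, the following hold.*

(i) *$V$ is not computable in polynomial time.*

(ii) *Unless PSPACE = EXP, $V$ is computable neither in polynomial space nor by uniform Boolean circuits of polynomial depth.*

**Proof.** By padding, there is an EXP-complete language $L$ decidable in time $2^{O(n)}$. Apply Lemma 7 to $\{N_w:w\in L\}$. The integer $N_w$ has $O((|w|+1)^2)$ bits and is computable in polynomial time. By (16), two oracle calls decide whether $w\in L$. Hence $V$ is EXP-hard, and Proposition 1(i) gives completeness.

Part (i) follows from the time hierarchy theorem. Part (ii) follows because uniform circuits of polynomial depth can be evaluated in polynomial space [24]. □

The next theorem removes the input $\gamma$ altogether.

**Theorem 2.** *For every $r\ge1$, there are an elementary instance of order $r$ without uncertainty and a constant $c>0$ such that no deterministic algorithm computes its optimal value within $2^{-n}$ in time $O(2^{c\sqrt n})$.*

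**Proof.** By the time hierarchy theorem for unary languages, there is a language $L\subseteq\{1\}^*$ for which membership of $1^l$ is decidable in time $2^{O(l)}$ but not in time $O(2^l)$. Apply Lemma 7 to $\{N_w:w\in L\}$. For $w=1^l$, let $\chi_l$ indicate whether $w\in L$, and put $\lambda_l=\mu_{N_w}$. By (15),

$$\frac{V(0)-V(1)}\alpha-\frac12=\sum_{l\ge0}\chi_l\lambda_l.\tag{17}$$

The ratio of consecutive integers $N_{1^l}$ tends to infinity. Hence $\sum_{j>l}\lambda_j\le\lambda_l/4$ for all $l\ge l_0$. We also have $\lambda_l\ge2^{-O((l+1)^2)}$. Finally,

$$\mu_N=\frac14\int_{1/4}^{1/2}(\sin2\pi s-\cos2\pi s-1)(N+s)^{-k-2}\,ds.$$

Expansion in powers of $s$ computes $\mu_N$ in time polynomial in $\log N$ and the number of bits.

Store the finitely many $\chi_l$ with $l<l_0$. The later bits can be recovered in order. After the known terms have been subtracted from (17), the remainder is at least $\lambda_l$ if $\chi_l=1$, and at most $\lambda_l/4$ otherwise. Thus $\chi_l$ is determined in polynomial time from $C(l+1)^2$ bits of $V(0)$ and $V(1)$, for a constant $C$.

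Take $c=1/(2\sqrt C)$. If both values were computable to $n$ bits in time $O(2^{c\sqrt n})$, then $L$ would be decidable in time $O(2^l)$. Therefore one of $(\mathrm{RCLP}_0)$ and $(\mathrm{RCLP}_1)$, regarded as a problem with certain data, has the required property. □

**Theorem 3.** *Every elementary instance with $K_1=0$ has a value function computable in polynomial space. For one such instance, the value function is PSPACE-complete.*

**Proof.** The first statement is a case of Proposition 1(ii). For the second, apply Lemma 7 to the set in (A1), which is displayed without using $D$, and use (16). □

**Remark 1.** The bound in Theorem 2 also applies, with a smaller $c$, to algorithms that print an $\epsilon$-optimal solution in any format from which the objective can be evaluated in polynomial time. Piecewise polynomials with rational data on adaptive partitions are an example.

**Remark 2.** The number $\pi$ is used only for the clocks. By Lemma 1, replacing it with a rational approximation of error $2^{-n}$ changes the value by $O(2^{-n})$. Consequently, EXP-hardness also holds in a fixed dimension when the coefficients are rational and form part of the input.

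## 9. Conclusions

For the robust problems of [5], a cost polynomial in the number of digits is unattainable by any deterministic procedure. This is already so for one fixed instance with positive data, an affine matrix and a kernel with two polynomial pieces.

Whether parallel computing can achieve such a running time depends on the kernel. Under (C1)–(C3), a polynomial kernel allows parallel time and memory polynomial in $\log(1/\epsilon)$. A break along one hyperbola, of any prescribed finite smoothness, can destroy both properties unless PSPACE = EXP.

These are worst-case results, and the dimensions of our instances are large constants that we have not estimated. We have also not closed the gap between the lower bound $\exp(c\sqrt{\log(1/\epsilon)})$ and the upper bound $\epsilon^{-O(1)}$. The square root comes from the space bound in (FL). Whether some fixed instance requires time $\epsilon^{-c}$ is left open.

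## References

1. Bellman, R.E. *Dynamic Programming*; Princeton University Press: Princeton, NJ, USA, 1957.
2. Tyndall, W.F. A Duality Theorem for a Class of Continuous Linear Programming Problems. *J. Soc. Ind. Appl. Math.* **1965**, *13*, 644–666.
3. Levinson, N. A Class of Continuous Linear Programming Problems. *J. Math. Anal. Appl.* **1966**, *16*, 73–83.
4. Wu, H.-C. Numerical Method for Solving the Continuous-Time Linear Programming Problems with Time-Dependent Matrices and Piecewise Continuous Functions. *AIMS Math.* **2020**, *5*, 5572–5627.
5. Wu, H.-C. Robust Solutions for Uncertain Continuous-Time Linear Programming Problems with Time-Dependent Matrices. *Mathematics* **2021**, *9*, 885.
6. Pullan, M.C. Forms of Optimal Solutions for Separated Continuous Linear Programs. *SIAM J. Control Optim.* **1995**, *33*, 1952–1977.
7. Weiss, G. A Simplex Based Algorithm to Solve Separated Continuous Linear Programs. *Math. Program.* **2008**, *115*, 151–198.
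8. Fleischer, L.; Sethuraman, J. Efficient Algorithms for Separated Continuous Linear Programs: The Multicommodity Flow Problem with Holding Costs and Extensions. *Math. Oper. Res.* **2005**, *30*, 916–938.
9. Bampou, D.; Kuhn, D. Polynomial Approximations for Continuous Linear Programs. *SIAM J. Optim.* **2012**, *22*, 628–648.
10. Ahmadi, A.A.; El Khadir, B. Time-Varying Semidefinite Programs. *Math. Oper. Res.* **2021**, *46*, 1054–1080.
11. Kawamura, A. Lipschitz Continuous Ordinary Differential Equations Are Polynomial-Space Complete. *Comput. Complex.* **2010**, *19*, 305–332.
12. Ko, K.-I. On the Computational Complexity of Integral Equations. *Ann. Pure Appl. Logic* **1992**, *58*, 201–228.
13. Dobkin, D.; Lipton, R.J.; Reiss, S. Linear Programming Is Log-Space Hard for P. *Inf. Process. Lett.* **1979**, *8*, 96–97.
14. Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G.A.; Shirmohammadi, M. On the Complexity of Value Iteration. In *Proceedings of ICALP 2019*; LIPIcs, Volume 132.
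15. Branicky, M.S. Universal Computation and Other Capabilities of Hybrid and Continuous Dynamical Systems. *Theor. Comput. Sci.* **1995**, *138*, 67–100.
16. Barrington, D.A. Bounded-Width Polynomial-Size Branching Programs Recognize Exactly Those Languages in NC¹. *J. Comput. Syst. Sci.* **1989**, *38*, 150–164.
17. Cai, J.-Y.; Furst, M. PSPACE Survives Constant-Width Bottlenecks. *Int. J. Found. Comput. Sci.* **1991**, *2*, 67–76.
18. Barrington, D.A.M.; Immerman, N.; Straubing, H. On Uniformity within NC¹. *J. Comput. Syst. Sci.* **1990**, *41*, 274–306.
19. Fortnow, L.; Lund, C. Interactive Proof Systems and Alternating Time-Space Complexity. *Theor. Comput. Sci.* **1993**, *113*, 55–73.
20. Savitch, W.J. Relationships between Nondeterministic and Deterministic Tape Complexities. *J. Comput. Syst. Sci.* **1970**, *4*, 177–192.
21. Chandra, A.K.; Kozen, D.C.; Stockmeyer, L.J. Alternation. *J. ACM* **1981**, *28*, 114–133.
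22. Hájek, P.; Pudlák, P. *Metamathematics of First-Order Arithmetic*; Springer: Berlin, Germany, 1993.
23. Immerman, N. *Descriptive Complexity*; Springer: New York, NY, USA, 1999.
24. Borodin, A. On Relating Time and Space to Size and Depth. *SIAM J. Comput.* **1977**, *6*, 733–744.
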